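# Averaging and Forwarding Suffice: Near-Optimal Distributed Estimation with Multiple Samples per User for Type-2 Classes and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds $m$ samples from a distribution on $k$ symbols and may communicate $\ell$ bits. We show that the Fisher information of any such message is dominated, within a factor $O(\min\{\ell,\log k\})$, by a mixture of two elementary reports: a few local averages, or the few samples that fall in a rare set.

From this we determine the minimax rate for all $n,m,\ell$, up to polylogarithmic factors in the error and the number of users, under two assumptions. The class of distributions must be convex and symmetric about a known centre. Both the class and the test functions defining the loss must have polylogarithmic type-2 constants. The losses covered include total variation, Wasserstein distance for any metric, and every kernel distance. The lower bound allows arbitrary interaction, while the upper bound is noninteractive and uses public coins.

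For the class of all distributions, when $\ell\ge\log k$ and the test functions are defined by polynomially many quadratic constraints, we give the rate explicitly in terms of Kolmogorov widths. This result is also tight up to polylogarithmic factors, and its protocol uses two rounds.

## 1 Introduction

A user in a federated system typically has many observations and can upload only a short message. Acharya, Canonne, Liu, Sun and Tyagi [1] found the cost of this constraint for one task: learning a distribution on $k$ symbols in total variation. Up to logarithms and conditions on $n$, their rate is the larger of $\sqrt{k/(nm)}$ and

$$\frac{k}{\sqrt{nm2^\ell}}\ \ (m\le k/2^\ell),\qquad \sqrt{\frac{k}{n\ell}}\ \ (k/2^\ell\le m\le k),\qquad \frac{k}{\sqrt{nm\ell}}\ \ (m\ge k).\tag{1}$$

Their users do two things. They report quantized local frequencies, or they pass on samples that land in assigned blocks. A message, however, may be any function of $m$ samples, and another class or loss might reward something quite different. We ask:

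*Is there anything else that a user can profitably do with its samples?*

For a broad family of problems, we show that the answer is no, up to logarithmic factors. This replaces problem-by-problem analysis with one formula for the rate.

### 1.1 Problem setup

Let $\Delta_k$ be the set of distributions on $[k]$, with $k\ge2$. Each user has $m$ independent samples from $p\in\mathcal P\subseteq\Delta_k$. In a *blackboard protocol*, users write bits publicly, in an order determined by what has been written, and each writes at most $\ell$ bits in total. In a *noninteractive* protocol, each user sends one $\ell$-bit message without seeing the others. Public coins are allowed in both.

For a compact, convex, symmetric set $F\ne\{0\}$ of functions on $[k]$, define

$$\mathcal R(\mathcal P,n)=\inf_{\text{blackboard protocols}}\ \sup_{p\in\mathcal P}\ \mathbb E\sup_{f\in F}\sum_x f(x)(\hat p_x-p_x).$$

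Throughout, $\log$ has base 2, $c$ and $C$ are absolute constants, $\lesssim$ hides such a constant, and $b=\min\{\ell,\lceil\log k\rceil\}$.

For a compact, convex, symmetric set $K\neq\{0\}$, let $\|\cdot\|_K$ be the norm on its span with unit ball $K$. Its *type-2 constant* $T_K\ge1$ is the least $T$ such that $\mathbb E\|\sum_i g_iz_i\|_K^2\le T^2\sum_i\|z_i\|_K^2$ always holds, where the $g_i$ are independent standard normals.

Call $K$ *$N$-quadratic* if $K=\{z\in V:Q_s(z)\le1,\ s\le N\}$ for a subspace $V$ and positive semidefinite quadratic forms $Q_s$. A centred Gaussian $z\in V$ satisfies $\mathbb E\exp(Q_s(z)/(4\mathbb EQ_s(z)))\le\sqrt2$, and hence

$$\mathbb E\|z\|_K^2\lesssim\log(2N)\max_s\mathbb EQ_s(z).\tag{2}$$

In particular $T_K\lesssim\sqrt{\log 2N}$. The set $F$ is $k$-quadratic for total variation and $k^2$-quadratic for Wasserstein distance. It is 1-quadratic for the Euclidean error of any linear function of $p$, which includes kernel distances.

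### 1.2 Our results

Fix $q\in\Delta_k$ with full support and write $p=q(1+\theta)$. We work in $H=L^2(q)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Reporting the batch averages of some orthonormal functions reveals a noisy version of the projection of $\theta$ onto their span. Two families of projections are cheap to report.

- **Averaging.** $\mathcal A$ consists of the orthogonal projections of rank at most $\ell$.
- **Forwarding.** $\mathcal B$ consists of the orthogonal projections onto the span of at most $2^\ell$ functions whose supports are disjoint and have total $q$-mass at most $\ell/m$. On average, only $O(\ell)$ of a user's samples hit these supports when $p\le2q$.

Let $\mathcal J=\operatorname{conv}(\mathcal A\cup\mathcal B)$, a compact set. The score of a batch for $\theta$ is $Z=\sum_{i\le m}(\mathbb 1_{X_i}/p_{X_i}-1)\in H$. The Fisher information of a message $Y$ is $I_Y=\operatorname{Cov}(\mathbb E[Z\mid Y])$.

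**Theorem 1.1.** *Let $p=q(1+\theta)\in\Delta_k$ with $\|\theta\|_\infty\le1/2$. For every message $Y$ with at most $2^\ell$ values, there is $J\in\mathcal J$ such that $I_Y\preceq C\,b\,m\,J$.*

The factor $b$ cannot be removed. Take $m=k=2^\ell$ and $p=q$ uniform, and send a most frequent symbol, breaking ties at random. Its expected count has order $\ell/\log\ell$, so $\operatorname{tr}I_Y\gtrsim m\ell^2/\log^2\ell$. Here every $J\in\mathcal J$ has trace at most $\ell$.

To state the rate, put $d(z)=\sup_{f\in F}\langle f,z\rangle$ and

$$\mathcal S=\{S\succ0:\langle f,Sf\rangle\le1\ \text{for all } f\in F\},\qquad \tau(\Sigma)=\inf_{S\in\mathcal S}\sqrt{\operatorname{tr}(S^{-1}\Sigma)}.$$

Since $d(z)\le|S^{-1/2}z|$ for $S\in\mathcal S$, the number $\tau(\Sigma)$ bounds the expected loss due to centred noise with covariance $\Sigma$. For $K\subset H$, define

$$\Phi(n)=\inf_{J\in\mathcal J,\ \operatorname{rank}B\le n\ell}\left\{\sup_{\theta\in K}d(\theta-BJ\theta)+\frac{\tau(BJB^*)}{\sqrt{nm}}\right\}.\tag{3}$$

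This is the bias plus the noise of a linear estimator $B$ applied to the observation $J\theta+(nm)^{-1/2}J^{1/2}G$, where $G$ is standard Gaussian. The design $J$ is chosen optimally, and $B$ may output one dimension per transmitted bit.

**Theorem 1.2.** *Let $K\ne\{0\}$ be compact, convex and symmetric, with $\mathcal P=\{q(1+\theta):\theta\in K\}\subseteq\Delta_k$. For all $n,m,\ell\ge1$, with $L=b+\log(mn)$,*

$$\mathcal R(\mathcal P,n)\ge\frac{c\,\Phi(30n)}{T_F\,(T_K+\sqrt b)},\qquad \mathcal R(\mathcal P,\lceil CL^2\rceil n)\le3\,\Phi(n).$$

*The upper bound holds with noninteractive protocols that only average and forward.*

If $K$ and $F$ are $\operatorname{poly}(k)$-quadratic, the denominator is $O(\log k)$. Arbitrary interaction then gains only polylogarithmic factors.

The theorem also explains the phase transition of [1]. Exponential dependence on $\ell$ enters only through $\mathcal B$, and $\mathcal B\subseteq\mathcal A$ once $m\ge1/\min_xq_x$, whatever $K$ and $F$ are.

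As an example, (3) gives the total variation rate around every known distribution.

**Corollary 1.3.** *Let $q_1\ge\dots\ge q_k>0$, $\mathcal P=\{p\in\Delta_k:p\le2q\}$ and $F=[-1,1]^k$. Put $\gamma_x=\min\{1/\ell,\ 2^{-\ell}+mq_x/\ell\}$ and*

$$\Psi(n)=\min_{\substack{A\subseteq\{2,\dots,k\}\\|A|\le n\ell}}\Bigg\{\sum_{x\ge2,\,x\notin A}q_x+\frac1{\sqrt{nm}}\Bigg[\sum_{x\in A}\sqrt{q_x}+\Big(\sum_{x\in A}(\gamma_xq_x)^{1/3}\Big)^{3/2}\Bigg]\Bigg\}.$$

*Then $\mathcal R(\mathcal P,n)\gtrsim\Psi(540n)/\log k$ and $\mathcal R(\mathcal P,\lceil CL^2\rceil n)\lesssim\Psi(n)$.*

For uniform $q$ and $A=\{2,\dots,k\}$, this expression produces all three regimes of (1).

Our last theorem needs no centre. Define the Kolmogorov widths

$$a_j=\min_{V\ni1,\ \dim V\le j}\ \sup_{f\in F}\ \min_{v\in V}\|f-v\|_\infty .$$

Set $r_j(n)=1$ for $j>n\ell$, and otherwise

$$r_j(n)=\min\Bigg\{1,\ \sqrt{\frac j{nm}}+\sqrt{\frac{j\min\{j,m\}}{nm\ell}}\Bigg\}.$$

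Let $\mathcal W(n)=\max_{j\ge1}a_jr_j(n)$.

**Theorem 1.4.** *Let $F$ be $N$-quadratic, let $\ell\ge\log k$, and put $L=\log(2kmnN)$. For all $n,m\ge1$,*

$$\mathcal R(\Delta_k,n)\gtrsim\mathcal W(240n)/L^2,\qquad \mathcal R(\Delta_k,\lceil CL^3\rceil n)\lesssim L\,\mathcal W(n).$$

*The upper bound uses two rounds, and each user speaks once.*

Here $r_j$ plays the role of the total variation rate on $j$ symbols, so the problem of [1] governs every loss of this kind.

For Wasserstein distance on any finite metric space, $a_j$ lies between $\varrho_j/2$ and $\varrho_j$, where $\varrho_j$ is the covering radius with $j$ centres. Voronoi cells give the upper estimate. For the lower one, $j+1$ points that are $\varrho_j$-separated carry every pattern of values $\pm\varrho_j/2$.

The logarithmic factors above are not claimed to be optimal. Theorem 1.2 is loose when a type-2 constant is polynomially large, as for sparse classes or the $\ell_\infty$ loss.

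### 1.3 Prior work

Yuan, Guo and Huang extended [1] to $\ell^p$ losses [16] and to Sobolev classes under $L^2$ loss [17], up to logarithms. For $m=1$, Chen, Kairouz and Özgür [5] found the $1/3$-norm that appears in Corollary 1.3, with a protocol that does not need $q$. We know of no earlier characterization for general classes and losses with multiple samples per user.

Our proofs borrow several ideas. The quantization view of Fisher information, and its additivity on a blackboard, are due to Barnes, Han and Özgür [3]. Near-optimality of linear estimators without communication constraints goes back to Donoho, Liu and MacGibbon [6] and to Juditsky and Nemirovski [10]. Factorizations and widths play a similar role in private query release [7, 13].

Lemma 4.3 combines the entropic approach to the van Trees inequality [8] with the triangular coupling used in [14]. Lemma 4.2 is related to the comparison of entropy and approximation numbers in [9]. One-bit mean estimation is taken from Miao [12].

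## 2 Protocols: the upper bound of Theorem 1.2

**Overview.** We split the optimal design into its averaging and forwarding parts and give each its own group of users. Symmetry of $K$ implies $p\le2q$. We use two lemmas.

**Lemma 2.1.** *Let $u_1,u_2,\dots$ be known functions with $\mathbb E_pu_j^2\le4$. Let $1\le n_j\le n$ be integers with $\sum_jn_j\le6n\ell$. Then $O(nL^2)$ noninteractive users can estimate every $\mathbb E_pu_j$ by a number in $[-2,2]$, with mean squared error at most $1/(mn_j)$.*

**Lemma 2.2.** *Let $p=q(1+\theta)\le2q$, let $P\in\operatorname{conv}\mathcal B$, and let $M$ be an operator on $H$. Then $O(nL^2)$ noninteractive users can estimate $MP\theta$ with mean squared error at most $\operatorname{tr}(MPM^*)/(nm)$.*

Fix $J$ and $B$ as in (3), and fix $S\in\mathcal S$. Write $J=P_{\mathcal A}+P_{\mathcal B}$ with $P_{\mathcal A}\in\operatorname{conv}\mathcal A$ and $P_{\mathcal B}\in\operatorname{conv}\mathcal B$; both families contain $0$. Put $M=S^{-1/2}B$ and $v^2=\operatorname{tr}(MJM^*)$.

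The operator $MP_{\mathcal A}$ has at most $n\ell$ nonzero singular values $s_j$. Since $0\preceq P_{\mathcal A}\preceq I$ and $\operatorname{tr}P_{\mathcal A}\le\ell$, they satisfy $\sum s_j^2\le v^2$ and $\sum s_j\le v\sqrt\ell$. Apply Lemma 2.1 to the right singular vectors $u_j$, with $n_j=\min\{n,\lceil n\ell s_j/\sum_is_i\rceil\}$. As $\langle u_j,\theta\rangle=\mathbb E_pu_j-\mathbb E_qu_j$, this estimates $MP_{\mathcal A}\theta$ with mean squared error at most

$$\sum_j\frac{s_j^2}{mn_j}\le\frac{\sum s_j^2}{nm}+\frac{(\sum s_j)^2}{nm\ell}\le\frac{2v^2}{nm}.$$

Lemma 2.2 estimates $MP_{\mathcal B}\theta$. The server adds the two estimates and applies $S^{1/2}$. The result $\hat\theta$ satisfies $\mathbb E\,d(\hat\theta-BJ\theta)\le3v/\sqrt{nm}$. Taking the infimum over $S,J,B$ proves the bound. $\square$

### 2.1 Averaging: proof of Lemma 2.1

We use [12, Theorem 2.1], for second moments. Suppose a real distribution has mean in $[-\lambda,\lambda]$ and variance at most $\sigma^2\le\lambda^2$. For $0<\epsilon\le c\sigma$ and $0<\delta<1/2$, its mean can be estimated within $\epsilon$, with probability $1-\delta$, by a nonadaptive public-coin protocol that takes one bit from each of

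$$O\Big(\log\tfrac{2\lambda}\sigma+\tfrac{\sigma^2}{\epsilon^2}\log\tfrac{2\sigma}\epsilon\log\tfrac2\delta\Big)$$

independent draws.

Apply this to the batch average of $u_j$, with $\lambda=2$, $\sigma=2/\sqrt m$, $\epsilon=c/\sqrt{mn_j}$ for a small $c$, and $\delta=1/(32mn)$. Clipping to $[-2,2]$ gives the stated error. The protocol needs one bit from each of $n_j\lceil CL^2\rceil$ distinct users. List these requests in order of $j$ and deal them cyclically to $6n\lceil CL^2\rceil$ users. Each user receives at most $\ell$ requests, and no two concern the same $j$. $\square$

### 2.2 Forwarding: proof of Lemma 2.2

Each user forms $r=\min\{m,\lfloor\ell/b\rfloor\}$ sub-batches of size $m'=\lfloor m/r\rfloor$ and spends $b$ bits on each. Choose an integer $h=O(L)$ with $t_*:=2^h/m\ge40b2^{b/2}\sqrt{nm}$. Let $I_0=[0,1/m]$ and $I_j=[2^{j-1}/m,2^j/m]$ for $1\le j\le h$.

**Forwarding protocol, for one sub-batch.**

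- **Public coins:** Draw $\Pi=\sum_yv_y\otimes v_y\in\mathcal B$ with $\mathbb E\Pi=P$. The $v_y$ are unit vectors with disjoint supports, and there are at most $2^b$ of them. Split them into two groups of size at most $2^{b-1}$ and select one uniformly. Draw $\sigma\in\{\pm1\}$ and $j\in\{0,\dots,h\}$ uniformly.
- **User:** Let $N_0$ be the number of samples in the selected supports. If $N_0=0$, send $\perp$. Otherwise pick one such sample $x$ uniformly. Let $y$ index its support and put $t=N_0v_y(x)/m'$. If $\sigma t>0$, send $y$ with probability $|I_j\cap[0,|t|]|/|I_j|$. In all other cases send $\perp$.
- **The server:** Record $\hat z=4(h+1)\sigma|I_j|\,Mv_y$, or $\hat z=0$ on receiving $\perp$.

There are at most $2^{b-1}+1\le2^b$ possible messages. Given $\Pi$ and $(y,t)$, the mean of $\hat z$ is $2Mv_y$ times $t$ clipped to $[-t_*,t_*]$. Without clipping, its overall mean would be

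$$\mathbb E_\Pi\sum_y(\mathbb E_pv_y)Mv_y=MP(1+\theta).$$

Given any one sample, $N_0$ has mean at most $1+2(m'-1)\ell/m\le1+4b$. Therefore, for fixed $\Pi$ and $y$,

$$\mathbb E\big[|t|\,\mathbb 1\{y\text{ is picked}\}\big]\le\sqrt2,\qquad \mathbb E\big[t^2\,\mathbb 1\{y\text{ is picked}\}\big]\le10b/m'.$$

Put $v^2=\operatorname{tr}(MPM^*)=\mathbb E\sum_y|Mv_y|^2$. Clipping causes a bias of norm at most $20b2^{b/2}v/t_*\le v/(2\sqrt{nm})$. Also,

$$\sum_j|I_j|\,|I_j\cap[0,|t|]|\le|t|/m+t^2,$$

so $\mathbb E|\hat z|^2\lesssim Lbv^2/m'$. The server averages the independent records and subtracts the known vector $MP1$. Since $rm'\ge m/2$, a group of $O(nL^2)$ users brings the variance below $v^2/(2nm)$. $\square$

## 3 What $\ell$ bits reveal: proof of Theorem 1.1

The set of self-adjoint operators dominated by some element of $Cbm\mathcal J$ is closed and convex. By separation, it suffices to show, for every nonzero $M\succeq0$, that

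$$\mathbb E\big|\mathbb E[MZ\mid Y]\big|^2\lesssim bmh,\qquad\text{where } h=\max_{J\in\mathcal J}\operatorname{tr}(M^2J).\tag{4}$$

**Removing the directions that averaging captures.** Let $\Pi$ project onto the top $\min\{\ell,k\}$ eigenvectors of $M$, and let $M'=(I-\Pi)M$. Then $\operatorname{tr}(M^2\Pi)\le h$ and $\|M'\|_{\rm op}^2\le h/\ell$. Since $\operatorname{Cov}Z\preceq2mI$, the component $\Pi MZ$ contributes at most $2mh$ to (4).

For the other component, let $u_y$ be a unit vector in the direction of $\mathbb E[M'Z\mid Y=y]$, and put $g_y=M'u_y$. Note that $\langle g,Z\rangle$ is the centred sum of the variables $g(X_i)/(1+\theta(X_i))$. Jensen's inequality, symmetrization and the contraction principle give

$$\mathbb E\big|\mathbb E[M'Z\mid Y]\big|^2\le\mathbb E\max_y\langle g_y,Z\rangle^2\le16\,\mathbb E\max_y\Big(\sum_i\varepsilon_ig_y(X_i)\Big)^2,\tag{5}$$

where the $\varepsilon_i$ are independent signs.

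Let $\mu(x)=M'\mathbb 1_x/q_x$, so that $g_y(x)=\langle u_y,\mu(x)\rangle$ and $\mathbb E_q\,\mu\otimes\mu=M'^2$. Define

$$z(x)=\begin{cases}|\mu(x)|^2&\text{if }2^\ell\ge k,\\ \max_yg_y(x)^2&\text{if }2^\ell<k.\end{cases}$$

**Claim 3.1.** *The set $A=\{x:z(x)>2mh/\ell\}$ satisfies $\mathbb E_q[z\mathbb 1_A]\le h$.*

*Proof.* We first show that $\mathbb E_q[z\mathbb 1_{A'}]\le h$ whenever $q(A')\le\ell/m$.

If $2^\ell\ge k$, multiplication by $\mathbb 1_{A'}$ is a projection $J\in\mathcal B$, and $\mathbb E_q[z\mathbb 1_{A'}]=\operatorname{tr}(M'^2J)\le h$.

If $2^\ell<k$, partition $A'$ into sets $A_y$ according to a maximizer of $g_y^2$. Let $v_y$ be $g_y\mathbb 1_{A_y}$ normalized, omitting zero functions. Then $\sum_yv_y\otimes v_y\in\mathcal B$, and

$$h\ge\sum_y|M'v_y|^2\ge\sum_y\langle g_y,v_y\rangle^2=\mathbb E_q[z\mathbb 1_{A'}].$$

It remains to check that $q(A)\le\ell/m$. Since $q_xz(x)\le\|M'\|^2_{\rm op}\le h/\ell$, every point of $A$ has mass below $1/(2m)$. If $q(A)>\ell/m$, some $A'\subseteq A$ has mass between $\ell/(2m)$ and $\ell/m$. Then $\mathbb E_q[z\mathbb 1_{A'}]>h$, a contradiction. $\square$

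We split the sum in (5) according to whether $X_i\in A$. We use the subgaussian maximal inequality $\mathbb E_\varepsilon\max_y(\sum_i\varepsilon_ic_{y,i})^2\lesssim\ell\max_y\sum_ic_{y,i}^2$, valid for $2^\ell$ indices $y$.

**Samples in $A$.** If $2^\ell\ge k$, their contribution is at most a constant times

$$\mathbb E\Big|\sum_i\varepsilon_i\mu(X_i)\mathbb 1_A(X_i)\Big|^2=m\,\mathbb E_p[z\mathbb 1_A]\le2mh.$$

If $2^\ell<k$, then $b=\ell$, and the maximal inequality gives $O(\ell m\,\mathbb E_p[z\mathbb 1_A])=O(bmh)$.

**Samples outside $A$.** Their contribution is $O(\ell)\,\mathbb E\max_y\sum_{i:X_i\notin A}g_y(X_i)^2$. The matrix Chernoff bound [15, Theorem 5.1.1] states that independent positive semidefinite $D\times D$ matrices $W_i$ of norm at most $w$ satisfy

$$\mathbb E\Big\|\sum_iW_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EW_i\Big\|_{\rm op}+w\ln D.$$

Apply it to $(\mu\otimes\mu)\mathbb 1_{A^c}$ if $2^\ell\ge k$, and to $\operatorname{diag}(g_y^2)\mathbb 1_{A^c}$ otherwise. In both cases $\ln D\le b$ and $w=2mh/\ell$, and the mean of the sum has norm at most $2mh/\ell$. The contribution is thus $O(bmh)$, which proves (4). $\square$

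## 4 Lower bounds

**Overview.** For a family of nearly Gaussian priors we prove two bounds, one from Theorem 1.1 and one from counting bits. Duality then converts the success of an arbitrary protocol into a design $J$ and an estimator $B$ that are feasible in (3).

Let $\mathcal C_K=\operatorname{conv}\{\theta\otimes\theta:\theta\in K\}$, and define $\mathcal C_F$ likewise. Write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|_*$ for their sum. Put

$$\Sigma(\Gamma,J)=\Gamma^{1/2}\big(I+nm\,\Gamma^{1/2}J\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}.$$

Call $\Lambda$ *admissible* if $f\sim N(0,\Lambda)$ satisfies $\mathbb E\|f\|_F^2\le1$. For $\Lambda\in\mathcal C_F$, the operator $\Lambda/T_F^2$ is admissible.

**Lemma 4.1.** *Suppose a blackboard protocol with $n$ users has risk at most $\rho$ on the class of Theorem 1.2. For each $\Gamma\in\mathcal C_K$ there is $J\in\mathcal J$ such that every admissible $\Lambda$ satisfies*

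$$\|\Lambda^{1/2}\Sigma(\Gamma,J)^{1/2}\|_*\lesssim(T_K+\sqrt b)\rho,\tag{6}$$

$$\sum_{i>5n\ell}s_i(\Lambda^{1/2}\Gamma^{1/2})\lesssim T_K\,\rho.\tag{7}$$

**Lemma 4.2.** *Let $r\ge1$ be an integer and $\epsilon>0$. Suppose $\sum_{i>r}s_i(\Lambda^{1/2}\Gamma^{1/2})\le\epsilon$ for all $\Gamma\in\mathcal C_K$ and $\Lambda\in\mathcal C_F$. Then there are $S\in\mathcal S$ and a subspace $E$ of dimension at most $6r$ such that $\min_{e\in E}|S^{-1/2}(\theta-e)|\le6\epsilon$ for all $\theta\in K$.*

### 4.1 The lower bound of Theorem 1.2

Take $\rho>\mathcal R(\mathcal P,n)$ and $\epsilon=CT_F(T_K+\sqrt b)\rho$. We use Sion's minimax theorem three times. In each use, the maximizing variable ranges over a compact convex set.

First, recall the variational formula

$$\|\Lambda^{1/2}\Sigma^{1/2}\|_*=\inf_{S\succ0}\tfrac12\big(\operatorname{tr}S\Lambda+\operatorname{tr}S^{-1}\Sigma\big).$$

Maximize over $\Lambda\in\mathcal C_F$, exchange the order, and optimize the scale of $S$. The result is $\tau(\Sigma)$. Hence (6) gives

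$$\sup_{\Gamma\in\mathcal C_K}\ \inf_{J\in\mathcal J,\,S\in\mathcal S}\ \operatorname{tr}\big(S^{-1}\Sigma(\Gamma,J)\big)\le\epsilon^2.\tag{8}$$

Second, $\Sigma(\Gamma,J)$ is the posterior covariance for the Gaussian observation described after (3), under the prior $N(0,\Gamma)$. Therefore

$$\operatorname{tr}\big(S^{-1}\Sigma(\Gamma,J)\big)=\min_B\ \operatorname{tr}S^{-1}\Big[(I-BJ)\Gamma(I-BJ)^*+\frac{BJB^*}{nm}\Big].\tag{9}$$

This shows that the function is concave in $\Gamma$.

It is also jointly convex in $(S,J)$. For $\Gamma\succ0$ we have $\Sigma(\Gamma,J)=(\Gamma^{-1}+nmJ)^{-1}$, and $(S,X)\mapsto S^{-1}\otimes X^{-1}$ is jointly convex on positive definite matrices [2]. Singular $\Gamma$ follow by continuity. We may thus exchange the order in (8).

Third, exchange $\sup_\Gamma$ with $\min_B$ in (9). We obtain $J$, $S_1$ and $B_1$ with

$$\sup_{\theta\in K}|S_1^{-1/2}(\theta-B_1J\theta)|^2+\frac{\operatorname{tr}(S_1^{-1}B_1JB_1^*)}{nm}\le3\epsilon^2.$$

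It remains to reduce the rank. By (7), Lemma 4.2 applies with $r=5n\ell$ and gives $S_2$ and $E$. Set $S=(S_1+S_2)/2\in\mathcal S$, so that $S^{-1}\preceq2S_i^{-1}$ for $i=1,2$. Let $P$ be the orthogonal projection onto $E$ for the norm $|S^{-1/2}\cdot|$, and put $B=PB_1$.

Then $\operatorname{rank}B\le30n\ell$ and

$$\theta-BJ\theta=(\theta-P\theta)+P(\theta-B_1J\theta).$$

Since $P$ is a contraction in this norm, both terms of (3) are $O(\epsilon)$. Thus $\Phi(30n)\lesssim\epsilon$. $\square$

### 4.2 Our lower bound instances: proof of Lemma 4.1

We need a tool that turns conditional entropy into error in a general norm. Below, $h(\cdot\mid\cdot)$ is differential entropy in nats.

**Lemma 4.3.** *Let $\eta\in H$ have a bounded density and finite second moment, let $Y$ take finitely many values, and let $\theta=D\eta$ for an operator $D$. For admissible $\Lambda$, let $\eta_i$ be the coordinates of $\eta$ in a right singular basis of $\Lambda^{1/2}D$. Then every estimator $\hat\theta(Y)$ satisfies*

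$$\big(\mathbb E\,d(\theta-\hat\theta)^2\big)^{1/2}\ge\sum_is_i(\Lambda^{1/2}D)\,\frac{e^{h(\eta_i\mid\eta_{<i},Y)}}{\sqrt{2\pi e}}.$$

*Proof.* Given $(\eta_{<i},Y)$, write $\eta_i=\psi(G_i)$ by the quantile transform, with $\psi$ nondecreasing and $G_i$ standard normal. The $G_i$ are independent of each other and of $Y$. Conditionally, Gaussian integration by parts and Jensen's inequality give

$$\mathbb E[G_i\psi(G_i)]\ge\mathbb E\psi'(G_i)\ge e^{\mathbb E\ln\psi'(G_i)}=e^{h(\eta_i)}/\sqrt{2\pi e}.$$

A second use of Jensen's inequality averages over the conditioning.

Let $e_i$ be the left singular vectors, and put $f=\Lambda^{1/2}\sum_iG_ie_i$. Then $f\sim N(0,\Lambda)$ is independent of $Y$, so

$$\sum_is_i\,\mathbb E[G_i\eta_i]=\mathbb E\langle f,\theta\rangle=\mathbb E\langle f,\theta-\hat\theta\rangle\le\mathbb E\big[\|f\|_F\,d(\theta-\hat\theta)\big].$$

Cauchy–Schwarz completes the proof. $\square$

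**Preparing the protocol.** Run five independent copies. Among the five outputs, choose the centre of a smallest $d$-ball containing three of them. Its error exceeds $3t\rho$ with probability at most $10/t^3$, so its mean squared loss is $O(\rho^2)$. Once the prior is chosen, fix all coins so that the Bayes mean squared loss is still $O(\rho^2)$. Let $Y$ be the transcript of these $5n$ users.

**The prior.** Let $\varphi$ be the standard Gaussian density on $H$, and let $w(\xi)=\|\Gamma^{1/2}\xi\|_K$. Write $\Gamma=\sum_j\lambda_j\theta_j\otimes\theta_j$ as a convex combination. This shows that $\Gamma^{1/2}$ maps the unit ball into $K$, so $w$ is 1-Lipschitz. It also shows that $\mathbb E_\varphi w^2\le T_K^2$.

Give $\xi$ the density

$$\pi(\xi)\propto\varphi(\xi)\min\{1,(3-w(\xi)/T_K)_+\}^2,$$

and set $\theta=D\xi$ with $D=\Gamma^{1/2}/(6T_K)$. Then $\theta\in K/2$, so $\|\theta\|_\infty\le1/2$. The normalizing constant is at least $3/4$. Hence $\mathrm{KL}(\pi\|\varphi)\le\ln(4/3)$, and the Fisher information matrix of $\pi$ is at most $\frac43(1+2)^2I=12I$.

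**Proof of (6).** Fix $\theta$. The inputs producing a given transcript form a product set, so the batches are independent given $Y$. The cross terms between users' scores $Z_t$ therefore vanish, and the information in $Y$ equals $\sum_t\operatorname{Cov}(\mathbb E[Z_t\mid Y])$.

Conditioning also on all other batches can only increase the $t$-th term. After this conditioning, $Y$ is a function of batch $t$ with at most $2^\ell$ values, so Theorem 1.1 applies. Average over the conditioning, the users and the prior. By convexity of $\mathcal J$, the joint density of $(\xi,Y)$ has Fisher information in $\xi$ at most

$$I_0=12I+Cbnm\,DJD$$

for some $J\in\mathcal J$.

For $\eta=I_0^{1/2}\xi$, the information is at most $I$. Stam's inequality says that a real density with Fisher information $\iota$ has entropy at least $\frac12\ln(2\pi e/\iota)$. With Jensen's inequality it gives, in every orthonormal basis,

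$$h(\eta_i\mid\eta_{<i},Y)\ge h(\eta_i\mid\eta_{-i},Y)\ge\tfrac12\ln(2\pi e).$$

Lemma 4.3 yields $\|\Lambda^{1/2}DI_0^{-1/2}\|_*\lesssim\rho$. Finally, $DI_0^{-1}D\succeq c\,\Sigma(\Gamma,J)/(T_K^2+b)$, which proves (6).

**Proof of (7).** Apply Lemma 4.3 with $\eta=\xi$. Let $\kappa_i\ge0$ be the expected divergence of the law of $\xi_i$ given $(\xi_{<i},Y)$ from $N(0,1)$. The chain rule gives

$$\sum_i\kappa_i=I(\xi;Y)+\mathrm{KL}(\pi\|\varphi)\le5n\ell\ln2+\ln(4/3)\le5n\ell.$$

Thus at most $5n\ell$ indices have $\kappa_i>1$. For every other index,

$$h(\xi_i\mid\xi_{<i},Y)=\tfrac12\ln(2\pi)+\tfrac12\mathbb E\xi_i^2-\kappa_i\ge\tfrac12\ln(2\pi)-1.$$

This proves (7). $\square$

### 4.3 Proof of Lemma 4.2

Put $t=\epsilon/r$, $\Gamma'=\Gamma+\delta I$ and $\Lambda'=\Lambda+\delta I$. Choose $\delta>0$ so small that the tail sum in the hypothesis, computed for $\Gamma'$ and $\Lambda'$, is always at most $2\epsilon$. Let $(\Gamma,\Lambda)\in\mathcal C_K\times\mathcal C_F$ maximize

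$$\sum_i\ln(1+s_i/t),\qquad s_i=s_i(\Lambda'^{1/2}\Gamma'^{1/2}).$$

We have $\sum_is_i/(t+s_i)\le r+2\epsilon/t=3r$.

Let $e_i$ be orthonormal eigenvectors of $\Lambda'^{1/2}\Gamma'\Lambda'^{1/2}$, with eigenvalues $s_i^2$. The bases $\alpha_i=s_i^{1/2}\Lambda'^{-1/2}e_i$ and $\beta_i=s_i^{-1/2}\Lambda'^{1/2}e_i$ are dual, and

$$\Gamma'=\sum_is_i\,\alpha_i\otimes\alpha_i,\qquad\Lambda'=\sum_is_i\,\beta_i\otimes\beta_i.$$

The gradient of the objective in $\Gamma$ is $\frac12\sum_i\beta_i\otimes\beta_i/(t+s_i)$, and symmetrically in $\Lambda$. First-order optimality therefore gives, for all $\theta\in K$ and $f\in F$,

$$\sum_i\frac{\langle\theta,\beta_i\rangle^2}{t+s_i}\le3r,\qquad\sum_i\frac{\langle f,\alpha_i\rangle^2}{t+s_i}\le3r.$$

By the second inequality, $S=\frac1{3r}\sum_i\alpha_i\otimes\alpha_i/(t+s_i)$ belongs to $\mathcal S$. The space $E=\operatorname{span}\{\alpha_i:s_i>t\}$ has dimension at most $6r$. By the first inequality, the squared distance from $\theta$ to $E$ in the norm $|S^{-1/2}\cdot|$ is

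$$3r\sum_{s_i\le t}(t+s_i)\langle\theta,\beta_i\rangle^2\le3r\cdot4t^2\cdot3r=36\epsilon^2.\qquad\square$$

## 5 Unrestricted distributions: proof of Theorem 1.4

### 5.1 The upper bound

Approximate $f\in F$ in optimal subspaces of dimensions $1,2,4,\dots$ and telescope. This writes $f$ as a constant plus $\lceil\log k\rceil$ terms. The term at level $j=1,2,4,\dots$ lies in a fixed space $W_j$ of dimension at most $3j$ and has supremum norm at most $2a_j$.

For each level we construct a linear functional $\psi_j$ on $W_j$, using $O(nL^2)$ users, such that

$$\mathbb E\sup_{u\in W_j,\ \|u\|_\infty\le1}|\psi_j(u)-\mathbb E_pu|\lesssim r_j(n).\tag{10}$$

The server outputs the distribution that minimizes the sum of these discrepancies, weighted by $a_j$. The triangle inequality then gives risk $O(L\,\mathcal W(n))$.

If $r_j(n)=1$, take $\psi_j=0$. In the remaining cases $j\le n\ell$. Note that $O(nL)$ users can forward $n\min\{m,\ell\}$ raw samples.

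**The case $j\ge m$.** Use the empirical mean of these samples. Expanding in an $L^2(p)$-orthonormal basis bounds (10) by $\sqrt{3j/(n\min\{m,\ell\})}\lesssim r_j(n)$.

**The case $j<m$.** The Kiefer–Wolfowitz theorem [11] gives a distribution $\nu$ with $\|u\|_\infty^2\le3j\,\mathbb E_\nu u^2$ on $W_j$. In round one, collect $CjL$ raw samples, with empirical distribution $\tilde p$.

Whitened by $p+\nu$, the independent forms $u\mapsto u(X_i)^2+\mathbb E_\nu u^2$ have mean $I$ and norm at most $3j+1$. By the lower-tail matrix Chernoff bound [15], with probability at least $1-1/(nm)$,

$$\mathbb E_pu^2\le2(\mathbb E_{\tilde p}u^2+\mathbb E_\nu u^2)\quad\text{for all }u\in W_j.$$

In round two, apply Lemma 2.1 to a basis of $W_j$ that is orthonormal for $(\tilde p+\nu)/2$, with allocation $\min\{n,\lceil n\ell/j\rceil\}$ for each function. The total squared error is $O(j/(nm)+j^2/(nm\ell))$. A function bounded by 1 has a coefficient vector of length at most 1, so (10) follows. The failure event adds only $O(\sqrt j/(nm))$. $\square$

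### 5.2 The lower bound

Call $F$ *$(j,t)$-rich* if some centred Gaussian function $f$ has $\mathbb E\|f\|_F^2\le1$ and, on some $j$ distinct points, a covariance matrix with at least $j/2$ eigenvalues of size $t^2$ or more.

**Lemma 5.1.** *If $F$ is $N$-quadratic and $a_{5j}>0$, then $F$ is $(j,t)$-rich with $t=c\,a_{5j}/(\log(2N)\sqrt{\log k})$.*

We first derive the lower bound. Suppose $F$ is $(j,t)$-rich, with $j\ge8$ even. Restrict to distributions on these $j$ points; moving the output to a nearest such distribution at most doubles the loss.

Let $q$ be uniform on the points, and let $K$ consist of the mean-zero functions bounded by 1. Then $T_K+\sqrt b\lesssim\sqrt{\log k}$. Balanced random signs give $\Gamma=\Pi_0/(j-1)\in\mathcal C_K$, where $\Pi_0$ projects onto the mean-zero functions. Richness gives an admissible $\Lambda$ with $j/2$ eigenvalues at least $t^2/j$.

Every $J\in\mathcal J$ satisfies $J\preceq I$ and $\operatorname{tr}J\le\max\{\ell,j\ell/m\}$. So at most $j/4$ eigenvalues of $\Pi_0J\Pi_0$ exceed $\kappa=\min\{1,4\ell/\min\{j,m\}\}$. Consequently, $\Lambda^{1/2}\Sigma(\Gamma,J)^{1/2}$ has at least $j/4-1\ge j/8$ singular values of size at least $t/\sqrt{j(j+nm\kappa)}$.

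Also, $\Lambda^{1/2}\Gamma^{1/2}$ has at least $j/2-1$ singular values of size at least $t/j$. Using (6) for $j\le24n\ell$ and (7) for $j>24n\ell$, we get

$$\mathcal R(\Delta_k,n)\gtrsim t\,r_j(24n)/\sqrt{\log k}.$$

For $i\ge40$, choose an even $j\ge8$ with $5j\le i\le10j$. Then $a_i\le a_{5j}$ and $r_i(240n)\lesssim r_j(24n)$, so Lemma 5.1 gives the claim for this term of $\mathcal W$.

For $i<40$, we have $a_ir_i(240n)\lesssim a_1/\sqrt{nm}$. Some $f\in F$ differs by $2a_1$ at two points. The usual two-point bound for a coin on those points gives $\mathcal R(\Delta_k,n)\gtrsim a_1/\sqrt{nm}$. $\square$

### 5.3 Proof of Lemma 5.1

We use the dual form of a theorem of Carl and Pajor [4]. If $g_1,\dots,g_k$ lie in a Euclidean unit ball, then $\{(\langle z,g_x\rangle)_{x\le k}:|z|\le1\}$ lies within supremum distance $C\sqrt{\log(k)/j}$ of a subspace of dimension at most $j$.

Fix $a>0$. We show that either $F$ is $(j,ca/\log2N)$-rich or $a_{5j}\le C_0a\sqrt{\log k}$. The lemma follows by taking $a=a_{5j}/(2C_0\sqrt{\log k})$.

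Consider the compact set of pairs $(x,f)$ with $f\in F$ and $f(x)=a$. By separation, one of the following two cases holds.

**Case 1: some distribution on these pairs has $\mathbb EQ_s(f)\le1/j$ for all $s$, and $\mathbb Ef(x')^2\le a^2/(32j)$ for all fixed $x'$.**

Draw $2j$ independent pairs. Call $i$ good if $\sum_{i'\ne i}f_{i'}(x_i)^2\le a^2/4$. Each index is good with probability at least $3/4$, so with probability at least $1/2$ there are $j$ good indices. Since $Q_s(f_i)\in[0,1]$, a Chernoff bound gives $\max_s\sum_iQ_s(f_i)\lesssim\log2N$ with probability at least $3/4$.

Fix an outcome with both properties and keep $j$ good pairs. Their points are distinct. The matrix $(f_{i'}(x_i))$ equals $aI+O$, where the squared entries of $O$ sum to at most $ja^2/4$. It therefore has at least $j/2$ singular values of size at least $a-a/\sqrt2\ge a/4$. By (2), the Gaussian function $f=\sum_ig_if_i$ has $\mathbb E\|f\|_F^2\lesssim\log^2(2N)$. Rescaling it proves richness.

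**Case 2: some form $Q(f)=jQ_0(f)+(32j/a^2)\|f\|_{L^2(\nu)}^2$ exceeds 1 on all the pairs.** Here $Q_0\le1$ on $F$ is a nonnegative combination of the $Q_s$, and $\nu$ is a measure of mass at most 1.

By scaling, $|f(x)|\le a\max\{\|f\|_F,\sqrt{Q(f)}\}$ on the span of $F$. The Hahn–Banach theorem splits evaluation at $x$ into linear functionals:

$$f(x)=h_x(f)+g_x(f)+u_x(f),$$

where

$$|h_x(f)|\le a\|f\|_F,\qquad|g_x(f)|\le a\sqrt{jQ_0(f)},\qquad|u_x(f)|\le\sqrt{32j}\,\|f\|_{L^2(\nu)}.$$

Extend $u_x$ to $L^2(\nu)$ with the same bound. For $\Lambda\in\mathcal C_F$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues as a covariance in $L^2(\nu)$.

Suppose first that some $\Lambda$ has $\sum_{i\ge j}\lambda_i>a^2$, and let $f\sim N(0,\Lambda)$. Given $f$ at any $j-1$ or fewer points, its conditional mean lies in a space of dimension at most $j-1$. Hence some point has conditional variance above $a^2$.

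Choose $j$ points that maximize the determinant of the covariance matrix. The determinant is positive. By exchanging points, each has conditional variance above $a^2$ given the others. The inverse matrix thus has trace at most $j/a^2$, so at least $j/2$ eigenvalues are at least $a^2/2$. Together with (2), this proves richness.

Otherwise, the minimax theorem gives an operator $0\preceq P\preceq I$ on $L^2(\nu)$ with $\operatorname{tr}P\le j-1$ and $\langle f,(I-P)f\rangle_\nu\le a^2$ on $F$. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\operatorname{rank}\Pi\le2j$ and $\|f-\Pi f\|_{L^2(\nu)}\le\sqrt2a$ on $F$. Write

$$f(x)=h_x(f)+u_x(\Pi f)+g_x(f)+u_x(f-\Pi f).$$

As a function of $x$, the first term is bounded by $a$, and the second lies in a fixed space of dimension at most $2j$. By the Carl–Pajor theorem, each of the last two is within $Ca\sqrt{\log k}$ of a fixed space of dimension at most $j$. Adding the constants gives $a_{5j}\le C_0a\sqrt{\log k}$. $\square$

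## 6 Total variation: proof of Corollary 1.3

Here $K$ is the set of mean-zero functions bounded by 1, and $T_K,T_F\lesssim\sqrt{\log k}$. By Theorem 1.2, it suffices to show that $\Psi(18n)\lesssim\Phi(n)\lesssim\Psi(n)$.

If $z\sim N(0,\Sigma)$ and $z(x)$ has standard deviation $\sigma_x$, then $\tau(\Sigma)\asymp\sum_xq_x\sigma_x$. The lower estimate follows from $\tau(\Sigma)\ge\mathbb E\,d(z)$. For the upper one, let $S$ approach multiplication by $\sigma_x/\mathbb E_q\sigma$.

**Upper bound on $\Phi$.** Given $A$, put

$$w_x=\min\Big\{1,\ \frac{(q_x/\gamma_x^2)^{1/3}}{\sum_{y\in A}(\gamma_yq_y)^{1/3}}\Big\}\quad(x\in A),$$

and $w_x=0$ elsewhere. Then $w$ lies in the polytope $\{w\in[0,1]^k:\sum\gamma_xw_x\le1\}$.

A vertex of this polytope has at most one fractional coordinate. Its unit coordinates split into at most $\ell$ symbols with $\gamma_x=1/\ell$, and at most $2^\ell$ other symbols of total mass at most $\ell/m$. So each vertex is dominated by a sum of three coordinate projections from $\mathcal A\cup\mathcal B$. Hence some $J\in\mathcal J$ is multiplication by a function $w'\ge w/3$.

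Let $B$ divide by $w'$ on $A$, output zero at the other symbols $x\ge2$, and set coordinate 1 so that the output has mean zero. Its rank is at most $|A|$ and its bias is at most $2\sum_{x\ge2,\,x\notin A}q_x$. Also $\tau(BJB^*)\lesssim\sum_{x\in A}\sqrt{q_x/w_x}$, which is at most the bracket in $\Psi$.

**Lower bound on $\Phi$.** Fix feasible $J$ and $B$. For $i\le k/2$, put

$$\theta_i=\mathbb 1_{2i}-(q_{2i}/q_{2i-1})\mathbb 1_{2i-1},\qquad W_{ii'}=(BJ\theta_{i'})(2i).$$

All signed sums of the $\theta_i$ lie in $K$. Call $i$ good if row $i$ of $I-W$ has Euclidean norm at most $1/2$. By Khintchine's inequality, the bias is $\gtrsim\sum_{i\text{ not good}}q_{2i}$.

If there are $g$ good indices, their principal submatrix of $W$ has trace at least $g/2$ and squared Frobenius norm at most $9g/4$. Its rank is therefore at least $g/9$, so $g\le9n\ell$.

Let $w_x=\langle\mathbb 1_x,J\mathbb 1_x\rangle/q_x\in[0,1]$. Checking $\mathcal A$ and $\mathcal B$ separately shows that $\sum_x\gamma_xw_x\le2$. Thus $\omega_i=w_{2i-1}+w_{2i}$ satisfies $\omega_i\le2$ and $\sum_i\gamma_{2i}\omega_i\le2$. With $\sigma_x$ computed for $\Sigma=BJB^*$, Cauchy–Schwarz gives, for good $i$,

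$$\tfrac12\le W_{ii}\le\sigma_{2i}\langle\theta_i,J\theta_i\rangle^{1/2}\le\sigma_{2i}\sqrt{2q_{2i}\omega_i}.$$

By Hölder's inequality,

$$\tau(BJB^*)\gtrsim\sum_{i\text{ good}}\sqrt{q_{2i}/\omega_i}\gtrsim\sum_{i\text{ good}}\sqrt{q_{2i}}+\Big(\sum_{i\text{ good}}(\gamma_{2i}q_{2i})^{1/3}\Big)^{3/2}.$$

Take $A=\{2i,2i+1:i\text{ good}\}\cap[k]$, which has at most $18n\ell$ elements. Since $q_x$ and $\gamma_x$ are nonincreasing, the odd symbols at most double each sum. This proves $\Psi(18n)\lesssim\Phi(n)$. $\square$
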